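# A Short Proof of the Negative-Cycle Criterion for Independent Flows

Claude

*Autonomous unpublished manuscript*

**Abstract** Fujishige's theorem states that an independent flow has the least cost among the independent flows of the same value if and only if its auxiliary network has no negative cycle. We give a short, self-contained proof, valid over any totally ordered commutative ring in which products of positive elements are positive. The hard step is to show that a negative cycle with the fewest arcs can be cancelled. We do this by one uncrossing argument, guided by the partial sums of the arc lengths along the cycle. The same argument covers shortest augmenting paths with the fewest arcs.

## 1. Introduction

An independent flow is a network flow whose supplies and demands are constrained by two polymatroids. The main theorem of S. Fujishige's paper [8] characterizes the cheapest independent flows of a given value by the absence of negative cycles in an auxiliary network. The difficulty lies in the "only if" part. Each exchange prescribed by a cycle preserves independence by itself, but all of them together may destroy it. Over the integers this cannot be repaired by taking a small step.

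The usual proof takes a negative cycle with the fewest arcs and has two stages. The first shows that the exchanges admit a triangular numbering. If they did not, there would be a cyclic system of chords, and a covering count over the cycles closed by these chords would produce a negative cycle with fewer arcs. The second stage shows that exchanges so numbered can be made simultaneously (Lemmas 4–8 of [8]). For this scheme see [7] and [9], the matroid case in [11, Chapter 41], and the direct proof for M-convex functions in [10]. For integer data one may instead appeal to the integrality theorem of Edmonds and Giles [4], which then carries the difficulty.

We replace both stages by a single argument, Lemma 3. Given a set whose rank constraint is to be checked, we take the exchange arc leaving it at which the partial sum of lengths along the cycle is least, and we uncross the set with the dependence set of the tail of that arc. Only one chord is examined at a time. No system of chords, cycle decomposition or matching occurs, and no dependence function has to be followed through a sequence of intermediate vectors.

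The closest earlier argument is that of Frank [6] and Cunningham and Frank [1] for augmenting paths (cf. also [5]), and the uncrossing step is theirs. They select the arc by its position and by a potential maintained by their algorithm. A network with a negative cycle has no feasible potential. What we add is that the partial sums along the cycle itself serve the same purpose, so that cycles and paths are treated by one proof. Choosing an extreme partial sum is familiar from the cycle lemma [2]. Our "if" part is the standard potential argument, based on Edmonds' greedy inequality [3], and is included for completeness. No result from the literature is used without proof.

## 2. Definitions Concerning a Polymatroid

Let $H$ be a totally ordered additive group and $E$ a finite set. For $x\in H^E$ and $X\subseteq E$, write $x(X)=\sum_{e\in X}x(e)$ and $|x|=x(E)$. A *polymatroid* $(E,\rho)$ is given by a nondecreasing function $\rho:2^E\to H$ with $\rho(\emptyset)=0$ and

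$$\rho(X)+\rho(Y)\ge\rho(X\cap Y)+\rho(X\cup Y)\qquad(X,Y\subseteq E).\tag{2.1}$$

A vector $x\ge0$ is *independent* if its *slack*

$$\sigma(X)=\rho(X)-x(X)\tag{2.2}$$

is nonnegative for every $X\subseteq E$.

Fix an independent vector $x$, and call $X$ *tight* if $\sigma(X)=0$. Let $\mathrm{sat}(x)$ be the union of all tight sets. For $u\in\mathrm{sat}(x)$, let $\mathrm{dep}(x,u)$ be the intersection of the tight sets containing $u$. Put

$$c^+(x,u)=\min\{\sigma(X)\mid u\in X\}\qquad(u\notin\mathrm{sat}(x)),\tag{2.3}$$

$$\tilde c(x,u,v)=\min\{\sigma(X)\mid u\in X,\ v\notin X\}\qquad(u\in\mathrm{sat}(x),\ v\in\mathrm{dep}(x,u)-\{u\}).\tag{2.4}$$

Both quantities are positive.

## 3. Two Properties of a Polymatroid

The two lemmas of this section are well known. In both, $x$ is an independent vector.

**Lemma 1.** If $T$ is tight, then

$$\sigma(X)\ge\sigma(X\cap T)+\sigma(X\cup T)\qquad(X\subseteq E).\tag{3.1}$$

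Unions and intersections of tight sets are tight, so each $\mathrm{dep}(x,u)$ is tight. Moreover, $\tilde c(x,u,v)\le x(v)$.

*Proof:* The function $\sigma$ satisfies (2.1), which gives (3.1). If $X$ is also tight, both terms on the right vanish. Finally, for $T=\mathrm{dep}(x,u)$ we have $\tilde c(x,u,v)\le\sigma(T-\{v\})\le\sigma(T)+x(v)=x(v)$, since $\rho$ is nondecreasing. Q.E.D.

Thus $c^+(x,u)$ is the most that can be added at $u$, and $\tilde c(x,u,v)$ the most that can be moved from $v$ to $u$, without losing independence. Our definitions therefore agree with those of [8].

Whenever weights or costs are multiplied by flows, we take $H$ to be a totally ordered commutative ring. As usual, this includes the requirement that products of positive elements be positive.

**Lemma 2.** Suppose $w\in H^E$ satisfies the following for every $u\in E$:

(i) if $w(u)>0$, then $u\in\mathrm{sat}(x)$ and $w(v)\ge w(u)$ for all $v\in\mathrm{dep}(x,u)$;

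(ii) if $w(u)<0$, then $x(u)=0$.

Then $\sum_{u}w(u)(y(u)-x(u))\le0$ for every independent vector $y$.

*Proof:* Let $\alpha_1<\dots<\alpha_r$ be the positive values of $w$, and put $\alpha_0=0$. By (i), the set $L_i=\{u\mid w(u)\ge\alpha_i\}$ is a union of sets $\mathrm{dep}(x,u)$ for $1\le i\le r$. Hence $x(L_i)=\rho(L_i)\ge y(L_i)$. By (ii), the sum in question is at most

$$\sum_{u:\,w(u)>0}w(u)(y(u)-x(u))=\sum_{i=1}^r(\alpha_i-\alpha_{i-1})(y(L_i)-x(L_i))\le0.$$

Q.E.D.

## 4. Independent Flows

Let $G=(V,A)$ be a finite directed graph whose arcs have capacities $c(a)>0$ and costs $\gamma(a)$ in $H$. Let $(V_1,\rho_1)$ and $(V_2,\rho_2)$ be polymatroids on disjoint subsets of $V$. We write $\delta^+$ and $\delta^-$ for the sets of arcs leaving and entering a vertex or a vertex set.

An *independent flow* is a triple $(s,f,t)$ in which $s$ and $t$ are independent vectors of $(V_1,\rho_1)$ and $(V_2,\rho_2)$, respectively, $0\le f\le c$, and

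$$f(\delta^-v)-f(\delta^+v)=t(v)-s(v)\qquad(v\in V).\tag{4.1}$$

Here $s$ and $t$ are extended by zero, and both are determined by $f$. The *value* of the flow is $|s|=|t|$, and its *cost* is $C(f)=\sum_a\gamma(a)f(a)$. An independent flow is *maximum* if it has the greatest value, and *optimal* if it is a cheapest maximum one.

## 5. Auxiliary Network of an Independent Flow

The *auxiliary network* $N_f$ of an independent flow $(s,f,t)$ has the vertex set $V\cup\{s^*,t^*\}$ and the following arcs, all of positive capacity. Subscripts 1 and 2 refer to the two polymatroids.

| Class | Arc | Present when | Capacity | Length $\ell$ |
|---|---|---|---|---|
| $A_0$ | $a\in A$ | $f(a)<c(a)$ | $c(a)-f(a)$ | $\gamma(a)$ |
| $B$ | reverse of $a\in A$ | $f(a)>0$ | $f(a)$ | $-\gamma(a)$ |
| $A_1$ | $(v,u)$ | $u\in\mathrm{sat}_1(s)$, $v\in\mathrm{dep}_1(s,u)-\{u\}$ | $\tilde c_1(s,u,v)$ | $0$ |
| $S_1$ | $(s^*,u)$ | $u\in V_1-\mathrm{sat}_1(s)$ | $c_1^+(s,u)$ | $0$ |
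| $S_1$ | $(v,s^*)$ | $s(v)>0$ | $s(v)$ | $0$ |
| $A_2$ | $(u,v)$ | $u\in\mathrm{sat}_2(t)$, $v\in\mathrm{dep}_2(t,u)-\{u\}$ | $\tilde c_2(t,u,v)$ | $0$ |
| $S_2$ | $(u,t^*)$ | $u\in V_2-\mathrm{sat}_2(t)$ | $c_2^+(t,u)$ | $0$ |
| $S_2$ | $(t^*,v)$ | $t(v)>0$ | $t(v)$ | $0$ |

Paths and cycles are directed and do not repeat vertices. A cycle is *negative* if its length is negative.

Let $Q$ be a cycle or an $s^*$–$t^*$ path in $N_f$, and let $d>0$ be the least capacity on $Q$. To *change the flow along $Q$* is to form $(s',f',t')$ by doing the following for each arc of $Q$:

- for an arc of $A_0$ (resp. $B$), raise (resp. lower) $f$ by $d$ on the corresponding arc of $A$;
- for an arc of $A_1\cup S_1$, raise $s$ by $d$ at its head and lower $s$ by $d$ at its tail;
- for an arc of $A_2\cup S_2$, raise $t$ by $d$ at its tail and lower $t$ by $d$ at its head.

Changes at $s^*$ and $t^*$ are ignored.

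Since $Q$ enters and leaves each vertex of $V$ equally often, (4.1) is preserved. Each coordinate is raised at most once and lowered at most once, so the table and Lemma 1 give $0\le f'\le c$ and $s',t'\ge0$. The value is unchanged for a cycle and grows by $d$ for a path, and

$$C(f')-C(f)=d\,\ell(Q).\tag{5.1}$$

Only the rank constraints on $s'$ and $t'$ remain in doubt.

## 6. Characterization of Optimal Independent Flows

Throughout this section $(s,f,t)$ is an independent flow. The first lemma is the heart of the proof.

**Lemma 3.** Suppose that either

(a) $Q$ has the fewest arcs among the negative cycles of $N_f$; or

(b) $N_f$ has no negative cycle, and $Q$ has the fewest arcs among the shortest $s^*$–$t^*$ paths.

Then changing the flow along $Q$ gives an independent flow.

*Proof:* Reversing all arcs interchanges the roles of the two polymatroids, so it suffices to treat $t'$. Let $\sigma$ be the slack of $t$. For $X\subseteq V_2$, let $k(X)$ be the number of arcs of $Q$ in $A_2\cup S_2$ that leave $X$. Since $t'(X)\le t(X)+k(X)d$, it is enough to prove

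$$\sigma(X)\ge k(X)\,d\qquad(X\subseteq V_2).\tag{6.1}$$

Suppose $X$ is an inclusionwise maximal set violating (6.1). Some arc of $Q$ in $A_2$ leaves $X$. Indeed, otherwise either $k(X)=0$, or $k(X)=1$ and the arc counted is some $(u,t^*)$, in which case $\sigma(X)\ge c_2^+(t,u)\ge d$.

List the arcs of $Q$ in order as $a_1,\dots,a_m$, starting anywhere in case (a), and put

$$h_i=\ell(a_1)+\dots+\ell(a_i).$$

Among the arcs of $Q$ in $A_2$ that leave $X$, let $a_i=(u,v)$ be the first one with the least $h_i$. Put $T=\mathrm{dep}_2(t,u)$.

We claim that $T$ contains the head of no other arc counted by $k(X)$. Suppose it contains the head $z$ of such an arc $a_j$. Then $a_j\in A_2$, because $t^*\notin T$. Also $z\ne u$, because $z\notin X$. So $b=(u,z)$ is an arc of $A_2$, and $\ell(b)=\ell(a_i)=0$.

- If $j>i$, then $h_j\ge h_i$. Replacing $a_i,\dots,a_j$ by $b$ reduces the number of arcs of $Q$ and changes its length by $h_i-h_j\le0$.
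- If $j<i$, then $h_j>h_i$. The arcs $a_{j+1},\dots,a_{i-1},b$ form a cycle of length $h_i-h_j<0$ with fewer arcs than $Q$.

Either outcome is impossible under (a) and under (b). This proves the claim, and hence $k(X\cup T)\ge k(X)-1$.

The set $X\cup T$ contains $v\notin X$, so it satisfies (6.1) by maximality. The set $X\cap T$ contains $u$ but not $v$, so its slack is at least $\tilde c_2(t,u,v)\ge d$. By (3.1),

$$\sigma(X)\ge\sigma(X\cap T)+\sigma(X\cup T)\ge d+(k(X)-1)d=k(X)\,d,$$

a contradiction. Q.E.D.

A *potential* of a network is an $H$-valued function $\pi$ on its vertices such that

$$\pi(v)\le\pi(u)+\ell(a)\quad\text{for every arc }a=(u,v).\tag{6.2}$$

A network without negative cycles has a potential: let $\pi(v)$ be the least length of a path ending at $v$, the path with no arcs being allowed.

**Lemma 4.** If $\pi$ is a potential of $N_f$, then every independent flow $(\bar s,\bar f,\bar t)$ satisfies

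$$C(\bar f)-C(f)\ge(\pi(t^*)-\pi(s^*))\,(|\bar s|-|s|).\tag{6.3}$$

*Proof:* Write $\Delta f=\bar f-f$, and similarly $\Delta s$ and $\Delta t$. For $a=(u,v)\in A$ we have

$$\gamma(a)\Delta f(a)\ge(\pi(v)-\pi(u))\Delta f(a).$$

This follows from (6.2) applied to $a$ when $\Delta f(a)>0$, and to its reverse when $\Delta f(a)<0$. Summing and using (4.1), we obtain

$$C(\bar f)-C(f)\ge\sum_{v\in V_2}\pi(v)\Delta t(v)-\sum_{v\in V_1}\pi(v)\Delta s(v).$$

By (6.2) for the arcs of $A_2\cup S_2$, Lemma 2 applies to $x=t$ and $w=\pi(t^*)-\pi$. So the first sum is at least $\pi(t^*)(|\bar t|-|t|)$. By (6.2) for $A_1\cup S_1$, it applies to $x=s$ and $w=\pi-\pi(s^*)$. So the second sum is at most $\pi(s^*)(|\bar s|-|s|)$. Since $|\bar t|-|t|=|\bar s|-|s|$, (6.3) follows. Q.E.D.

We now obtain the main theorem and its companions, numbered as in [8].

**Theorem 1.** The flow $(s,f,t)$ has the least cost among the independent flows of value $|s|$ if and only if $N_f$ has no negative cycle.

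*Proof: The "only if" part:* If there is a negative cycle, change the flow along one with the fewest arcs. The new flow has the same value, is independent by Lemma 3, and is cheaper by (5.1).

*The "if" part:* Take a potential of $N_f$ and apply (6.3) with $|\bar s|=|s|$. Q.E.D.

The requirement that positive elements have positive products is needed for the theorem itself. Suppose $p,q>0$ and $pq=0$. Join one entrance to two exits by arcs of capacity $p$ and costs $0$ and $q$, and give every nonempty set rank $p$. Every flow then costs $0$, although sending $p$ along the second arc creates a cycle of length $-q$.

**Theorem 2.** Suppose $(s,f,t)$ has the least cost for its value and $N_f$ has an $s^*$–$t^*$ path. Let $P$ have the fewest arcs among the shortest such paths, and let $d$ be its least capacity. Then changing the flow along $P$ gives an independent flow of value $|s|+d$.

*Proof:* By Theorem 1, case (b) of Lemma 3 applies. Q.E.D.

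**Corollary.** Changing any independent flow along an $s^*$–$t^*$ path with the fewest arcs gives an independent flow whose value is greater by the least capacity on the path.

*Proof:* Apply Lemma 3 with $\gamma=0$. Q.E.D.

**Theorem 3.** The flow obtained in Theorem 2 has the least cost among the independent flows of value $|s|+d$.

*Proof:* Adding to $N_f$ an arc $(t^*,s^*)$ of length $-\ell(P)$ creates no negative cycle. Hence $N_f$ has a potential with $\pi(t^*)-\pi(s^*)\ge\ell(P)$. By (6.3), every independent flow of value $|s|+d$ costs at least $C(f)+d\,\ell(P)$. By (5.1), this is the cost of the new flow. Q.E.D.

**Theorem 4.** If $N_f$ has no $s^*$–$t^*$ path, then $(s,f,t)$ is maximum, and

$$|s|=\min\{\rho_1(V_1-U)+c(\delta^+U)+\rho_2(V_2\cap U)\mid U\subseteq V\}.\tag{6.4}$$

*Proof:* For any independent flow $(\bar s,\bar f,\bar t)$ and any $U\subseteq V$, summing (4.1) over $U$ gives

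$$\begin{aligned}|\bar s|&=\bar s(V_1-U)+\bar f(\delta^+U)-\bar f(\delta^-U)+\bar t(V_2\cap U)\\&\le\rho_1(V_1-U)+c(\delta^+U)+\rho_2(V_2\cap U).\end{aligned}$$

Let $U$ consist of the vertices of $V$ reachable from $s^*$. No arc of $N_f$ leaves $U\cup\{s^*\}$. Therefore $f=c$ on $\delta^+U$ and $f=0$ on $\delta^-U$. For the same reason, $V_1-U$ is a union of sets $\mathrm{dep}_1(s,u)$ and $V_2\cap U$ is a union of sets $\mathrm{dep}_2(t,u)$, so both are tight. Thus $(s,f,t)$ attains equality for this $U$. Q.E.D.

## 7. Algorithms

The preceding results justify the three algorithms of [8] under the assumption made there, namely that all ranks and capacities are integral multiples of one element $e_0>0$.

**(I)** Assume $G$ has no cycle of negative cost. Start from the zero flow. While an $s^*$–$t^*$ path exists, change the flow as in Theorem 2.

**(I′)** Start from the zero flow. While an $s^*$–$t^*$ path exists, change the flow as in the Corollary.

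**(II)** Start from the output of (I′). While a negative cycle exists, change the flow along one with the fewest arcs.

**Theorem 5.** If all ranks and capacities are integral multiples of $e_0$, then these algorithms terminate with flows whose coordinates are integral multiples of $e_0$. The output of (I′) is maximum, and that of (II) is optimal. If $G$ has no cycle of negative cost, the output of (I) is optimal as well.

*Proof:* By Lemma 3 and induction, every flow produced is independent, and its coordinates and auxiliary capacities are integral multiples of $e_0$. There are finitely many such flows. None is repeated, since each step of (I) or (I′) raises the value and each step of (II) lowers the cost. Hence the algorithms terminate.

The assertions on (I′) and (II) follow from Theorems 4 and 1. For (I), the auxiliary network of the zero flow has $A_1=A_2=\emptyset$ by Lemma 1, and no arc enters $s^*$ or leaves $t^*$. Its cycles are therefore those of $G$, so the zero flow has the least cost for its value by Theorem 1. Theorem 3 preserves this property at every step, and Theorem 4 shows that the last flow is maximum. Q.E.D.
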